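# A fixed-step proof of convergence for parallel space decomposition methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the Frommer–Renaut convergence theorem for additive space decomposition methods. If the functional is bounded below, its gradient is uniformly continuous, and the decompositions are uniformly stable, then the gradients at the iterates tend to zero. The original theorem assumes a Lipschitz gradient and is a special case. The proof applies the mean value theorem to one trial step of fixed length and uses no auxiliary lemma. If the functional is also convex, the same idea covers the multiplicative method with exact local solutions and no relaxation.

*MSC:* 65K05; 90C30

*Keywords:* Space decomposition; Parallel variable distribution; Schwarz methods; Unconstrained minimization

## 1. Introduction

Our subject is the problem

$$\min_{x\in\mathbf R^n} f(x) \tag{1.1}$$

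for a continuously differentiable, possibly nonconvex $f$. An *additive* space decomposition method minimizes $f$ along several subspaces independently and then combines the results. A *multiplicative* method treats the subspaces in turn.

Frommer and Renaut [3] placed the parallel variable distribution method of Ferris and Mangasarian [2] and the algebraic Schwarz methods in one framework. Their main result, [3, Theorem 3.1], says that the additive method drives the gradient to zero if $f$ is bounded below, $\nabla f$ is Lipschitz continuous, and the decompositions satisfy the stability condition (3.2) below. Its proof rests on a quadratic bound lemma and a convergence lemma from [2]. Related parallel schemes are studied in [4,5,8], and rates for convex problems in [11,12].

We prove this theorem without those lemmas or any second-order estimate, and with uniform continuity of $\nabla f$ in place of Lipschitz continuity. An iteration at which some projected gradient exceeds a given threshold lowers $f$ by a fixed amount, so there are only finitely many such iterations. The device of obtaining a fixed decrease from continuity of the gradient is classical for line searches; see Curry [1], Wolfe [13], and Ortega and Rheinboldt [10, Section 14.2]. Our contribution is to show that it suffices for the whole theorem.

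Section 2 states the algorithms. Section 3 contains the main proof and some consequences, Section 4 treats the multiplicative method, and Section 5 compares the argument with earlier ones. The appendix records a standard fact on strong convexity, which the main proof does not use.

## 2. Space decomposition

Let $V=\mathbf R^n$ carry the Euclidean inner product and norm. For each $k=0,1,\dots$ let $V_1^k,\dots,V_m^k$ be subspaces with sum $V$, possibly overlapping. We write $R_i^k$ for the orthogonal projection onto $V_i^k$. This is the restriction operator of [3], with the embedding of $V_i^k$ in $V$ suppressed.

As in [3], the local minimization problems below are assumed to have solutions. An algorithm that reaches a stationary point may stop there, so we consider only infinite sequences of iterates.

**Algorithm 1** (*Additive variant*). Fix $x^0\in V$ and weights $\beta_1,\dots,\beta_m>0$ with sum $1$. Given $x^k$, find for each $i$ a point $x^{i,k}\in x^k+V_i^k$ with

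$$f(x^{i,k})=\min_{v\in V_i^k} f(x^k+v). \tag{2.1}$$

Then choose real numbers $\alpha_i^k$ such that the new iterate

$$x^{k+1}=x^k+\sum_{i=1}^m\alpha_i^k\,(x^{i,k}-x^k) \tag{2.2}$$

satisfies

$$f(x^{k+1})\le\sum_{i=1}^m\beta_i f(x^{i,k}). \tag{2.3}$$

We put $\beta=\min_i\beta_i$.

**Algorithm 2** (*Multiplicative variant, without relaxation*). Fix $x^0\in V$. Given $x^k$, put $x^{0,k}=x^k$. For $i=1,\dots,m$ let $x^{i,k}$ minimize $f$ on $x^{i-1,k}+V_i^k$. Put $x^{k+1}=x^{m,k}$.

## 3. Convergence of the additive variant

Uniform continuity of $\nabla f$ means that for each $\varepsilon>0$ there is an $r>0$ with

$$\|\nabla f(y)-\nabla f(x)\|\le\varepsilon\quad\text{whenever }\|y-x\|\le r. \tag{3.1}$$

If $\nabla f$ has Lipschitz constant $K>0$, as in [3], one can take $r=\varepsilon/K$.

### 3.1. Exact local solutions

**Theorem 3.1** (Convergence of Algorithm 1). *Let $f$ be bounded below and have a uniformly continuous gradient. Suppose that, for some $c>0$,*

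$$\sum_{i=1}^m\|R_i^kx\|^2\ge c\,\|x\|^2\quad\text{for all }x\in V\text{ and all }k. \tag{3.2}$$

*Then the iterates of Algorithm 1 satisfy $\nabla f(x^k)\to0$, and each of their accumulation points is stationary.*

**Proof.** Fix $\varepsilon>0$ and take $r$ from (3.1). Call iteration $k$ *steep* if $\|R_i^k\nabla f(x^k)\|\ge2\varepsilon$ for some $i$. In that case let $d\in V_i^k$ be the unit vector opposite to $R_i^k\nabla f(x^k)$. The slope $\langle\nabla f(x^k+td),d\rangle$ is at most $-2\varepsilon$ at $t=0$, hence at most $-\varepsilon$ for $0\le t\le r$. By (2.1) and the mean value theorem,

$$f(x^{i,k})\le f(x^k+rd)\le f(x^k)-\varepsilon r. \tag{3.3}$$

Since $f(x^{j,k})\le f(x^k)$ for all $j$ and $k$, (2.3) shows that no iteration raises $f$ and that a steep one lowers it by at least $\beta\varepsilon r$. As $f$ is bounded below, only finitely many iterations are steep. For all the others, (3.2) gives $c\|\nabla f(x^k)\|^2\le4m\varepsilon^2$. Thus $\nabla f(x^k)\to0$, and by continuity $\nabla f$ vanishes at every accumulation point. □

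This proves [3, Theorem 3.1] in full. Under the usual additional hypotheses, (3.3) also yields a linear rate.

**Corollary 3.2.** *In Theorem 3.1, let $\nabla f$ have Lipschitz constant $K$, and let $f$ be strongly convex with constant $C$ and minimizer $x^*$. Then*

$$\|x^k-x^*\|\le\Big(\frac2C\big(f(x^0)-f(x^*)\big)\Big)^{1/2}\Big(1-\frac{\beta cC}{2K}\Big)^{k/2}.$$

**Proof.** Taking $\varepsilon=\frac12\|R_i^k\nabla f(x^k)\|$ and $r=\varepsilon/K$ in (3.3) gives

$$f(x^k)-f(x^{i,k})\ge\frac1{4K}\|R_i^k\nabla f(x^k)\|^2,$$

which also holds trivially when the right side is zero. By (2.3), (3.2) and Lemma A.2,

$$f(x^k)-f(x^{k+1})\ge\frac{\beta c}{4K}\|\nabla f(x^k)\|^2\ge\frac{\beta cC}{2K}\big(f(x^k)-f(x^*)\big).$$

So each iteration multiplies $f(x^k)-f(x^*)$ by at most $1-\beta cC/(2K)$. This factor is positive because $\beta\le1/m$, $c\le m$ and $C\le K$. The first inequality of Lemma A.2 finishes the proof. □

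The fixed step costs a factor of two here, which can be recovered in the usual way. With $a=\|R_i^k\nabla f(x^k)\|$, the slope at $t$ is at most $Kt-a$. Integrating this over $[0,a/K]$ replaces $4K$ by $2K$ above. The resulting factor $1-\beta cC/K$ is no larger than the factor $1-\beta cC^2/K^2$ of [3, Corollary 3.2].

Uniform continuity in Theorem 3.1 cannot be weakened to continuity.

**Example 3.3.** Let $f(u,v)=(uv-1)^2+u^2$, which is positive on $\mathbf R^2$. Take the two coordinate axes as subspaces, so that $c=1$. At the points $p_j=(1/j,\,j+1)$, $j\ge1$, we have

$$f(p_j)=2/j^2,\qquad \nabla f(p_j)=(2+4/j,\;2/j^2).$$

If $x^k=p_j$, both local problems are strictly convex quadratics and both corrections are nonzero. Hence (2.2) can produce any point of the plane. The right side of (2.3) is positive, so $x^{k+1}=p_l$ is admissible for large $l$. Algorithm 1 can therefore run along a subsequence of $(p_j)$, with $\|\nabla f(x^k)\|>2$ throughout.

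### 3.2. Inexact local solutions

The same count gives the inexact result [3, Theorem 3.4].

**Theorem 3.4** (Inexact version of Algorithm 1). *Let $f$ be continuously differentiable and bounded below, and assume (3.2). For a fixed $\alpha>0$, replace (2.1) by*

$$f(x^k)-f(x^{i,k})\ge\alpha\,\|R_i^k\nabla f(x^k)\|^2. \tag{3.4}$$

*Then the conclusions of Theorem 3.1 hold. If $f$ is strongly convex, then $x^k$ converges to its minimizer.*

**Proof.** In the proof of Theorem 3.1, conditions (2.1) and (3.1) served only to give $f(x^{j,k})\le f(x^k)$ and the decrease (3.3). Condition (3.4) gives both, with $4\alpha\varepsilon^2$ in place of $\varepsilon r$. The last assertion follows from Lemma A.2. □

## 4. Convergence of the multiplicative variant

For convex $f$, the slope argument also controls how much the gradient changes during a sweep. The next theorem contains [3, Theorem 4.1], which assumes strong convexity and a Lipschitz gradient.

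**Theorem 4.1** (Convergence of Algorithm 2). *Let $f$ be convex and bounded below, let $\nabla f$ be uniformly continuous, and assume (3.2). Then the iterates of Algorithm 2 satisfy $\nabla f(x^k)\to0$. If $f$ is strongly convex, then $x^k$ converges to its minimizer.*

**Proof.** Fix $\varepsilon>0$ and take $r$ from (3.1). Consider the substep from $x=x^{i-1,k}$ to $y=x^{i,k}$. Optimality gives $R_i^k\nabla f(y)=0$. Put

$$h(z)=f(z)-\langle\nabla f(y),z\rangle .$$

Then $h$ is convex and $\nabla h(y)=0$, so $y$ minimizes $h$ on all of $V$. Also $h(x)-h(y)=f(x)-f(y)$, because $x-y\in V_i^k$.

Suppose that $\nabla h(x)=\nabla f(x)-\nabla f(y)$ has norm at least $2\varepsilon$, and let $d$ be the unit vector opposite to it. Since $h$ satisfies (3.1) with the same $r$, the argument for (3.3) gives

$$h(y)\le h(x+rd)\le h(x)-\varepsilon r.$$

Such a substep thus lowers $f$ by at least $\varepsilon r$. No substep raises $f$, so this happens only finitely often. For all large $k$, then, each substep changes the gradient by less than $2\varepsilon$, and

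$$\|R_i^k\nabla f(x^k)\|=\big\|R_i^k\big(\nabla f(x^k)-\nabla f(x^{i,k})\big)\big\|\le2m\varepsilon\qquad(i=1,\dots,m).$$

By (3.2), $c\|\nabla f(x^k)\|^2\le4m^3\varepsilon^2$ for these $k$. Hence $\nabla f(x^k)\to0$, and Lemma A.2 gives the last assertion. □

Subtracting a linear function in this way is a standard device; see Nesterov [9, Theorem 2.1.5]. Hong, Wang, Razaviyayn and Luo [7, Lemma 6.1] use the resulting inequality to dispense with strong convexity in exact block minimization when the gradient is Lipschitz. Gruber [6] works with a uniformly continuous derivative for two alternating subspaces and a uniformly convex energy.

## 5. Relation to earlier proofs

Stripped of its auxiliary functions and embedding operators, the proof in [3] has four steps:

1. Derive a quadratic upper bound for $f$ from the Lipschitz condition.
2. Minimize that bound in each subspace, which gives a trial step proportional to the projected gradient.
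3. Add the $m$ estimates with weights to obtain $f(x^k)-f(x^{k+1})\ge\alpha\|\nabla f(x^k)\|^2$ for a fixed $\alpha>0$.
4. Deduce $\nabla f(x^k)\to0$ from this inequality and the lower bound on $f$.

This is the shortest earlier route to the theorem that we know of. The same pattern appears in [2] and, for quadratic energies, in the recent paper [14].

The proof of Theorem 3.1 drops the quadratic bound, the optimization of the step and the summed gradient estimate. It looks at one subspace and one step length, and it retains only the counting idea behind step 4. Because the original proof is already short, the saving in length is modest. The main saving is in what has to be established.

The omitted inequalities are not being used implicitly, since they can be false under our hypotheses. For $n=m=1$ and $f(x)=|x|^{3/2}$, the derivative is uniformly continuous and Theorem 3.1 applies. However, $f$ has no quadratic upper bound at $0$. Moreover, an iteration from $x\ne0$ lowers $f$ by at most $f(x)=\frac49|x|^{1/2}f'(x)^2$, so no $\alpha>0$ makes the inequality of step 3 valid for all starting points.

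## Appendix A. Strong convexity

**Definition A.1.** A differentiable function $f:V\to\mathbf R$ is *strongly convex with constant $C>0$* if

$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac C2\|y-x\|^2\quad\text{for all }x,y\in V. \tag{A.1}$$

**Lemma A.2.** *Such a function has a unique minimizer $x^*$, and for every $x\in V$,*

$$\frac C2\|x-x^*\|^2\le f(x)-f(x^*)\le\frac1{2C}\|\nabla f(x)\|^2 .$$

**Proof.** By (A.1) with $x=0$, we have $f(y)\to\infty$ as $\|y\|\to\infty$, so a minimizer $x^*$ exists. Applying (A.1) at $x^*$, where the gradient vanishes, gives the first inequality and uniqueness. Minimizing both sides of (A.1) over $y$ gives the second. □
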